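# A Constant-Factor Policy for Multichannel Scheduling with Bounded Arrivals and Moderate User Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ infinite-buffer queues that share $M$ channels, with at most one channel per user in each slot. The goal is to minimize the weighted average queue length. We assume that arrivals are independent across users and i.i.d. over time, that no user receives more in one slot than it can transmit in one slot, and that each user's load lies in $[\eta,1-\eta]$. We determine the optimal cost up to a factor that depends only on $\eta$, and we construct a policy that is optimal up to such a factor. The factor is large, but it does not depend on $N$, $M$, the weights, the rates, the arrival distributions or the distance to capacity. In the uniform-arrival model of Kriouile, Larranaga and Assaad it is an absolute constant. In that same model, we show that the Whittle index policy can have infinite cost even with order $\sqrt N$ spare channels. Our guarantee extends to arbitrarily light users if their peak-to-mean ratios are bounded and a fixed fraction of one channel is spare.

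## I. Introduction

Stabilizing a set of queues that share channels is well understood, but keeping their delay near the minimum is not. Kriouile, Larranaga and Assaad [1] studied this question for users with different weights and transmission rates and with uniform arrivals. They derived Whittle's index, observed that it becomes the $c\mu$ rule for long queues, and gave numerical evidence of optimality with many users. For a given finite system, two basic questions remain. How large is the optimal cost, and which policy is guaranteed to come near it?

In this paper, we answer both questions up to a constant factor, at every total load below capacity. We allow any arrival distributions bounded by the transmission rates, provided that each user's load lies in $[\eta,1-\eta]$. This covers every instance of [1] below capacity, with $\eta=1/4$. We prove that the optimal cost is within a factor $C(\eta)$ of

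$$
\Gamma=\sum_{i=1}^N c_i\;+\;\log\Big(2+\frac1\delta\Big)\sum_{k=1}^{N-1}(c_k-c_{k+1})\,\tau_k\;+\;c_N\frac{V_N}{\delta}. \tag{1}
$$

Here $c_1\ge\dots\ge c_N$ are the $c\mu$ indices, $\delta$ is the spare capacity in channels, $V_N$ is the variance of the incoming work, and each $\tau_k$ comes from a scalar equation. The first term is the order of Whittle's relaxed bound. The last is the cost of congestion. The middle term is the cost of packets that expensive users must hold back so that channels are not left unused.

We construct a policy that attains (1) up to a factor $C(\eta)$, with $O(N\log N)$ arithmetic operations per slot (Theorem 1). We then remove the lower bound on the user loads when $\delta\ge\eta$ and the peak-to-mean ratios are at most $1/\eta$ (Theorem 2). Finally, we show that the Whittle index policy has no such guarantee: in the model of [1], its cost can be infinite with $\delta$ of order $\sqrt N$ (Proposition 4).

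### A. Related Work

Most guarantees based on Whittle's relaxation [3] fix the classes and let $N$ and $M$ grow proportionally [4], [5], [6]. The finite-buffer version of our model is treated in this way in [2].

Heavy-traffic theory fixes the system and lets $\delta\to0$. Safety stocks were used for parallel servers in [7], [8]. Meyn [9] obtained regret $O(\log(1/\delta))$ in general networks with one bottleneck, and [10], [11] study generalized switches. These results are sharper than ours in their limit, but their error terms depend on the system.

Constant factors are known for certain restless bandits [12] and for periodic maintenance [13]. In those models an activation resets the state, so there is no stability constraint. We know of no earlier approximation ratio for the present problem that is uniform in the size, the weights and the load.

Several of our tools are borrowed. The lower bound uses the drift method [15], and logarithmic lower bounds of a similar kind appear in [16]. The numbers $\tau_k$ come from an effective bandwidth equation [17]. Our rounding is inspired by cup games, and Lemma 3 is a variant of the linear backlog bound in [18]. Instability of the $c\mu$ rule with parallel servers is known in other models [7], [14]. The scale $\sqrt N$ in Proposition 4 is that of Halfin and Whitt [19].

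Section II presents the model and Section III the lower bound. Section IV gives the policy and the main theorems. Section V examines the Whittle index policy, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. System model description

Time is slotted, and there are $N$ users and $M<N$ channels. In slot $t$, the scheduler uses the past to choose $s_i(t)\in\{0,1\}$ with $\sum_i s_i(t)\le M$. User $i$ has transmission rate $R_i$ and weight $a_i>0$. Its queue starts empty and evolves as

$$q_i(t+1)=(q_i(t)-R_is_i(t))^++A_i(t).$$

The arrivals $A_i(t)$ are independent across users and i.i.d. over time. Put $Q_i=q_i/R_i$, $X_i=A_i/R_i$ and $c_i=a_iR_i$, so that

$$Q_i(t+1)=(Q_i(t)-s_i(t))^++X_i(t).$$

We allow real-valued $X_i$. Number the users so that $c_1\ge\dots\ge c_N$, and set $c_{N+1}=0$. We write

$$\rho_i=EX_i,\qquad \rho=\sum_i\rho_i,\qquad \delta=M-\rho,\qquad r=N-\rho,$$

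$$V_k=\sum_{i\le k}\operatorname{Var}X_i,\qquad L=\log(2+1/\delta).$$

We always assume $\delta>0$. Fix $\eta\in(0,1/4]$. Except in Theorem 2, we make the following assumption.

**Assumption 1.** For every $i$, $0\le X_i\le1$ and $\eta\le\rho_i\le1-\eta$.

In [1], $A_i$ is uniform on $\{0,\dots,R_i-1\}$ with $R_i\ge2$. Then $\rho_i\in[1/4,1/2)$, so Assumption 1 holds with $\eta=1/4$.

### B. Problem formulation

The cost of a policy $\phi$ is

$$J(\phi)=\limsup_{n\to\infty}\frac1n\sum_{t<n}E\sum_i c_iQ_i(t).$$

Let $J^*$ be its infimum over all policies, including randomized and history-dependent ones. Throughout, $C$ denotes a positive constant that depends only on $\eta$ and may change from line to line.

## III. Relaxed Problem and Lower Bound

Whittle's relaxation imposes the channel constraint only on average. Its value is at least $\eta\sum_ic_i$, because each queue contains its latest arrivals. Its value is at most $2\sum_ic_i$, because serving user $i$ whenever $Q_i\ge1$ keeps $Q_i<2$ and uses $\rho$ channels on average.

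The relaxation misses the following effect. A stable policy wastes only $\delta$ channels on average, and the last $N-k$ users can occupy only $N-k$ channels. When $\delta$ is small, the first $k$ users must therefore almost always have enough packets to fill the remaining channels. The next definition measures the stock that this requires.

**Definition 1.** For $1\le k<N$, let

$$H_k(\theta)=\sum_{i\le k}\log Ee^{\theta(1-X_i)}-\theta r,\qquad \tau_k=\inf\{\tau>0:H_k(1/\tau)\le0\}.$$

Put $g_k=k+L\tau_k$ for $k<N$, and $g_N=N+V_N/\delta$.

With this notation, (1) reads $\Gamma=\sum_{k=1}^N(c_k-c_{k+1})g_k$.

**Lemma 1.**

(a) $\tau_k$ is nondecreasing in $k$. It is zero exactly when $\sum_{i\le k}(1-X_i)\le r$ almost surely. In particular, it is zero for $k\le r$.

(b) $\tau_k\le1+V_k/(\eta(N-k))$, and $\tau_k\le Ck$.

(c) If $V_k\ge4(N-k)$, then $\tau_k\ge V_k/(4(N-k))$.

(d) $g_{N-1}\le Cg_N$.

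*Proof.* See Appendix A.

**Proposition 1.** Under Assumption 1, $J^*\ge\Gamma/C$.

*Proof.* See Appendix B.

## IV. The Scheduling Policy

The policy first plans fractional service rates and then rounds them to whole slots. Most users are served at about the rate at which their packets arrive. A small set of the cheapest users absorbs the resulting fluctuations. When a fluctuation is too large for this set, the other users help, cheapest first.

### A. Frames and partition of the users

Put $\gamma=\eta/16$, $z_0=1+40/\eta$ and $z_1=z_0+4$. We choose a small $p>0$ and then a large integer $T$, both depending only on $\eta$.

Time is divided into frames of $T$ slots. Let $x_i$ be the average of $X_i$ over a frame. At the end of the frame, the scheduler uses the $x_i$ to plan the next one. User $i$ is *typical* if $|x_i-\rho_i|\le\gamma$. The frame is *bad* if at least $N/z_1$ users are not typical, and *good* otherwise.

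Let $m$ be the least number in $\{1,2,4,\dots\}$ with $V_{N-m}\le pTm^2$, where $V_k=0$ for $k\le0$. We take $pT\ge4/\eta^2$. Since $V_N\le N/4$,

$$m\le\max\{1,\eta\sqrt N/2\}. \tag{2}$$

The last $m$ users form the *tail*. It consists of user $N$ and the blocks

$$\mathcal T_D=\{N-2D+1,\dots,N-D\},\qquad D\in\{1,2,4,\dots\},\ D<m.$$

The other users form the *head*, which we split into groups

$$G_1=\{k\le N-m:\ L\tau_k<N\},$$

$$G_j=\{k\le N-m:\ 2^{j-2}N\le L\tau_k<2^{j-1}N\},\qquad j\ge2.$$

Empty groups are ignored. Put $\sigma_j=\max_{k\in G_j}\tau_k/T$, and let $h_i=\min\{1,\sigma_j/|G_j|\}$ for $i\in G_j$.

Lemma 1(a) gives $|G_1|\ge\min\{\lfloor r\rfloor,N-m\}$, and $r\ge\max\{1,\eta N\}$. Using also Lemma 1(b) and a geometric sum, we obtain

$$|G_1|\ge\frac{\eta N}2,\qquad \sum_{i\le N-m}h_i\le\frac{4\tau_{N-m}}T\le4m,\qquad \sum_{i\le k}h_i\le\frac{4\tau_k}T\quad(k\in G_j,\ j\ge2). \tag{3}$$

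### B. The fractional plan

Let $Z=\sum_{i\le N-m}(x_i-\rho_i)$. A frame is *normal* if it is good and $|Z|\le\gamma m$. Otherwise it is *exceptional*.

In each frame we choose rates $y_i$. Let $B_i$ be the sum of $x_i-y_i$ over past frames, and let $P_D=\sum_{i\le N-D}B_i$. For a head user we maintain $B_i=u_i-d_i$, where $u_i\ge0$ is postponed service and $d_i\ge0$ is service planned in advance. Each user in a tail block has a counter $I_i$. All these variables start at zero.

**Normal frames.** A head user gets

$$y_i=x_i+\min\Big\{u_i,\frac{\gamma m(1-x_i)}N\Big\}-\min\Big\{d_i,\frac{\gamma h_ix_i}4\Big\}.$$

The two minima are subtracted from $u_i$ and $d_i$ respectively. Let $Y_m$ be the total rate of the head. For each tail block $\mathcal T_D$, put

$$Y_D=\sum_{i\le N-D}\rho_i+\gamma D\operatorname{sgn}P_D.$$

A user $i\in\mathcal T_D$ gets $y_i=\rho_i+\gamma\operatorname{sgn}I_i+\beta_D$, where $\beta_D$ makes the total rate of the block equal to $Y_D-Y_{2D}$. We then add $x_i-\rho_i-\gamma\operatorname{sgn}I_i$ to $I_i$. Finally, $y_N=\rho-Y_1$, so the rates sum to $\rho$.

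**Exceptional frames.** Put $\hat x_i=x_i$ in a good frame, and $\hat x_i=\min\{x_i,1-\eta\}$ in a bad frame.

1. Let $\alpha_j$ be the least $\alpha\in[0,1]$ such that
$$\sum_{l<j}\sum_{i\in G_l}(1-\hat x_i)+(1-\alpha)\sum_{i\in G_j}(1-\hat x_i)\le r.$$
If there is none, let $\alpha_j=1$.
2. Give rate 1 to the tail. In a bad frame, also give rate 1 to every group with $j\ge2$ and $\alpha_j>1/2$. Call all these users *saturated*.
3. Offer each remaining user $i\in G_j$ the rate $\hat x_i+\alpha_j(1-\hat x_i)$. Scale these offers by a common factor in $[0,1]$ so that $\sum_iy_i$ is the larger of $\rho$ and the number of saturated users.
4. For a head user, add $(x_i-y_i)^+$ to $u_i$ and $(y_i-x_i)^+$ to $d_i$. For a user in a tail block, add $x_i-1$ to $I_i$.

**Spare capacity.** Let $\bar\delta=\min\{\delta,1\}$, and define

$$\epsilon_i=\frac{\gamma\bar\delta h_i}{4m}\ \text{ in the head},\qquad \epsilon_i=\frac{\gamma\bar\delta}{D^2}\ \text{ in }\mathcal T_D,\qquad \epsilon_N=\gamma\bar\delta.$$

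The planned number of slots for user $i$ is

$$f_i=T\big(y_i+\epsilon_i\mathbf 1\{\text{the frame is normal and }i\text{ is typical}\}\big).$$

**Proposition 2.** Let Assumption 1 hold, and put $K=\eta^2T/4$.

(a) The plan is well defined, with $0\le f_i\le T$ and $\sum_if_i\le MT$.

(b) Suppose $N\ge2/\eta$. In a bad frame, every unsaturated user has $f_i\le T-K$. In a good frame, every typical user of $G_1$ has $K\le f_i\le T-K$.

(c) Index frames by $t$, and define the planned backlog by $F_i(0)=0$ and $F_i(t)=(F_i(t-1)+Tx_i(t)-f_i(t))^+$. Then $E\sum_{i\le k}F_i(t)\le Cg_k$ for all $k$ and $t$.

*Proof.* See Appendix C.

### C. Rounding the plan

We need integers $0\le n_i\le T$ with $\sum_in_i\le MT$. Such integers can be scheduled by McNaughton's rule [20]: fill the $T$ slots of one channel user by user, then continue on the next channel. Since $n_i\le T$, no user holds two channels at once.

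Because $\delta$ can be arbitrarily small, rounding must lose no service in the long run. We use two procedures.

*Balanced rounding* receives nonnegative numbers with an integer sum. It rounds each one up or down and preserves the sum. Among such choices, it minimizes the sum of squares of the cumulative rounding errors. This requires one sort.

*Greedy rounding* receives a group and an integer quota. It keeps counters $\ell_i$, initially zero, and first adds $f_i$ to each $\ell_i$. A member is eligible if $\ell_i\ge1$ and it has received fewer than $T$ slots. While the quota lasts and some member is eligible, the procedure gives one slot to an eligible member with the largest counter and subtracts one from that counter.

If $N<2/\eta$, we apply balanced rounding to the $f_i$ and the dummy item $MT-\sum_if_i$. Otherwise we proceed as follows.

- **Good frames.** Each user outside $G_1$ receives the increment of the integer part of its planned total, accumulated over good frames only. Round $\sum_if_i$ in the same way and subtract the slots just assigned. Use the result as the quota for greedy rounding in $G_1$.
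- **Bad frames.** Saturated users receive $T$ slots. Apply balanced rounding, over bad frames only, to the totals $\sum_{i\in G_j}f_i$ and the dummy item. Each unsaturated group uses its rounded total as the quota for greedy rounding.

The group $G_1$ uses the same counters in all frames. The other groups update their counters only in bad frames in which they are unsaturated.

**Proposition 3.** Under Assumption 1, the integers $n_i$ are feasible. The lags defined by $\Lambda_i(0)=0$ and $\Lambda_i(t)=(\Lambda_i(t-1)+f_i(t)-n_i(t))^+$ satisfy $E\sum_{i\le k}\Lambda_i(t)\le Cg_k$ for all $k$ and $t$.

*Proof.* See Appendix D.

### D. Performance guarantee

Call this policy $\pi$. Given the means, the variances and the $\tau_k$, it uses $O(N\log N)$ arithmetic operations per slot. It depends on the weights only through the order of the $c_i$.

**Theorem 1.** For every system that satisfies Assumption 1 and has $\delta>0$,

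$$\Gamma/C\le J^*\le J(\pi)\le C\,\Gamma,$$

where $C$ depends only on $\eta$. In the model of [1], the ratio $J(\pi)/J^*$ is therefore bounded by an absolute constant at every load below capacity.

*Proof.* The slots $n_i(t)$ are used in frame $t+1$. Define $\hat Q_i(0)=0$ and

$$\hat Q_i(t)=(\hat Q_i(t-1)+Tx_i(t)-n_i(t))^+.$$

Induction gives $\hat Q_i\le F_i+\Lambda_i$. It also shows that the true backlog at the start of frame $t+2$ is at most $\hat Q_i(t)+Tx_i(t+1)$. During that frame, the backlog is therefore at most $\hat Q_i(t)+2T$.

By Propositions 2 and 3, $E\sum_{i\le k}Q_i\le Cg_k$ in every slot. Multiplying by $c_k-c_{k+1}$ and summing gives $J(\pi)\le C\Gamma$. The lower bound is Proposition 1. ∎

If $\delta\ge\eta$, Lemma 1(b) gives

$$J(\pi)\le C\sum_ic_i. \tag{4}$$

So a fixed fraction of one spare channel, shared by any number of users, gives a cost within a constant factor of the cost with a private channel for every user.

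We next allow arbitrarily light users, so that $N/M$ is unbounded.

**Theorem 2.** Suppose that $\delta\ge\eta$, and that $0<\rho_i\le1-\eta$ and $0\le X_i\le\min\{1,\rho_i/\eta\}$ for all $i$. Let

$$\Gamma'=\min\Big\{\sum_i\frac{c_i\rho_i}{\nu_i}:\ \rho_i\le\nu_i\le1,\ \sum_i\nu_i\le M\Big\}.$$

Then an explicit policy $\pi'$ satisfies $\Gamma'/C\le J^*\le J(\pi')\le C\Gamma'$, where $C$ depends only on $\eta$.

*Proof.* See Appendix E.

## V. Comparison with Whittle's Index Policy

The policy of [1] serves the $M$ users with the largest indices. The index of user $i$ is $a_iR_iq_i/(R_i-q_i)$ for $q_i<R_i$, and $a_iR_i\max_ja_jR_j^2$ otherwise.

**Proposition 4.** Take $R_i=2$ and arrivals uniform on $\{0,1\}$ for all users. Let $a_i=2$ for $i<N$ and $a_N=1$. There is an absolute constant $\epsilon>0$ such that, for all large $N$ and all $M$ with $0<\delta\le\epsilon\sqrt N$, the Whittle index policy has infinite cost under every tie-breaking rule.

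*Proof.* See Appendix F.

In these systems $\delta\ge1/4$, so (4) gives $J(\pi)=O(N)$. Proposition 4 does not contradict many-user results, in which each class and the spare capacity are fixed fractions of $N$.

The middle term of (1) cannot be dropped. Take $M=2$ and uniform arrivals. Let six users have rate 2 and weight 1, and let a seventh have rate $R\ge2$ and weight $R^{-2}$. Then $\delta=1/(2R)$ and $r\le21/4<6$, so $\tau_6$ stays bounded away from zero. The first and last terms of (1) are bounded, while $J^*=\Theta(\log R)$. Whittle's relaxed bound and the congestion bound are thus both off by an unbounded factor.

## VI. Conclusion

For bounded arrivals and user loads in $[\eta,1-\eta]$, we determined the optimal cost of multichannel scheduling up to a factor depending only on $\eta$. We also gave a policy with the same guarantee at every load below capacity. The constant is large, mainly because of the frame length, and we have not tried to optimize it. We do not treat arrivals that exceed the transmission rate, or arbitrarily light users outside the conditions of Theorem 2.

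## Appendix A: Proof of Lemma 1

A centered variable $Y\in[-1,1]$ with variance $v$ satisfies the standard bounds

$$\log Ee^{\theta Y}\le v\theta(e^\theta-1)\quad(\theta\ge0),\qquad \log Ee^{\theta Y}\le v\theta^2\quad(|\theta|\le1). \tag{5}$$

If $v\le1/4$ and $|\theta|\le1$, then also $\log Ee^{\theta Y}\ge v\theta^2/4$. This follows from $e^x\ge1+x+x^2/3$ on $[-1,1]$.

The ratio $H_k(\theta)/\theta$ is nondecreasing in $k$ and in $\theta>0$. As $\theta\to\infty$, it tends to $\operatorname{ess\,sup}\sum_{i\le k}(1-X_i)-r$. This proves (a).

Next write

$$H_k(\theta)=\sum_{i\le k}\log Ee^{\theta(\rho_i-X_i)}-\theta\sum_{i>k}(1-\rho_i). \tag{6}$$

If $V_k=0$, then $\tau_k=0$. Otherwise (5) gives

$$\tau_k\le\frac1{\log(1+\eta(N-k)/V_k)}\le1+\frac{V_k}{\eta(N-k)}. \tag{7}$$

Since $\tau_k>0$ forces $k>r\ge\eta N$, part (b) follows.

For (c), take $\theta=4(N-k)/V_k\le1$. The first sum in (6) is at least $\theta(N-k)$, so $H_k(\theta)>0$.

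For (d), apply $\log(1+x)\le(1+x/y)\log(1+y)$ with $x=1+1/\delta$ and $y=\eta/V_{N-1}$. With (7), this gives $L\tau_{N-1}\le1+V_N(1+1/\delta)/\eta\le Cg_N$. ∎

## Appendix B: Proof of Proposition 1

Let $J(\phi)<\infty$. The time-averaged laws of $(Q(t),s(t))$ are tight. Let $(Q,s)$ be distributed as a weak limit point, and let $X$ be an independent arrival vector. Then $E\sum_ic_iQ_i\le J(\phi)$. By continuity of the dynamics, $Q'=(Q-s)^++X$ has the same law as $Q$.

It follows that $E[\varphi(Q')-\varphi(Q)]=0$ whenever this difference is integrable. To see this, truncate $\varphi$ and use dominated convergence.

Put $S_k=\sum_{i\le k}Q_i$, and let $U=M-\sum_i\min\{Q_i,s_i\}\ge0$ be the wasted capacity. Since $Q'\ge X$, we have $ES_k\ge\eta k$. Taking $\varphi=S_N$ gives $EU=\delta$. Taking $\varphi=S_N^2$ gives

$$2\delta\,ES_N=2E[S_NU]+\operatorname{Var}U+V_N\ge V_N.$$

Hence $ES_N\ge g_N/C$.

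Now let $k<N$. If $\tau_k=0$ or $\delta\ge1$, then $g_k\le Ck$, so $ES_k\ge g_k/C$.

Otherwise put $\theta=1/\tau_k$, so that $H_k(\theta)=0$. By (5) and (6), $H_k(\eta/N)\le-\eta^2/(2N)$. Thus $\eta/N<\theta$, and convexity gives $H_k(2\theta)\ge\eta^2/(2N)$.

The first $k$ users transmit at least $M-(N-k)-U$. Since $r\ge N-M$,

$$S_k'\le S_k-\Big(\sum_{i\le k}(1-X_i)-r\Big)+U.$$

Using $e^{-2\theta U}\ge1-2\theta U$ and the independence of $X$, we get

$$Ee^{-2\theta S_k}\ge e^{H_k(2\theta)}\big(Ee^{-2\theta S_k}-2\theta\delta\big).$$

Therefore $Ee^{-2\theta S_k}\le8\theta\delta N/\eta^2$. By Jensen's inequality and $\log x\le x$,

$$ES_k\ge\frac{\tau_k}2\log\frac1\delta-\frac{4N}{\eta^2}.$$

Here $N\le k/\eta$, $\tau_k\le Ck$ and $L\le\log(3/\delta)$. Together with $ES_k\ge\eta k$, this gives $ES_k\ge g_k/C$. Multiplying by $c_k-c_{k+1}$ and summing completes the proof. ∎

## Appendix C: Proof of Proposition 2

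**1) Feasibility and margins.** In a normal frame, the head rates lie in $[0,1]$ and satisfy $|y_i-x_i|\le\gamma$. By (3), $Y_m$ is within $2\gamma m$ of the load of the head. Hence $|\beta_D|\le6\gamma$, and every tail rate is within $7\gamma$ of $\rho_i$.

Also $\epsilon_i\le\gamma$ and $\sum_i\epsilon_i\le4\gamma\bar\delta\le\delta$. So the plan is feasible in normal frames, and typical users have $f_i/T\in[\eta/2,1-\eta/2]$.

In an exceptional frame, the definition of the $\alpha_j$ gives

$$\sum_j(1-\alpha_j)\sum_{i\in G_j}(1-\hat x_i)\le r,$$

with equality if some $\alpha_j>0$. The offers and the saturated rates therefore sum to at least $N-r=\rho$, so the scaling factor exists. The number of saturated users is at most $N-|G_1|\le\max\{m,\lceil\rho\rceil\}=\lceil\rho\rceil$. Thus in every frame

$$\rho\le\sum_iy_i\le\lceil\rho\rceil\le M. \tag{8}$$

This proves (a).

Since $r\ge\eta N$, we have $\alpha_1\le1-\eta$. An unsaturated user in a bad frame thus has $1-y_i\ge\eta^2$. A typical user of $G_1$ in a good exceptional frame has $1-y_i\ge\eta^2/2$. If $N\ge2/\eta$, the scaling factor in such a frame is at least $(\rho-m)/N\ge\eta/2$, so this user also has $y_i\ge\eta^2/4$. This proves (b).

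**2) Two tools.** Kingman's bound [21] states that a random walk with step mean $-a<0$ and step variance $v$ has expected supremum at most $v/(2a)$.

For a process $B$ and $\epsilon>0$, define

$$\langle B\rangle_\epsilon=\sup_tE\max_{0\le s\le t}\big(|B(s)|-\epsilon(t-s)\big).$$

Then $\langle B+B'\rangle_{\epsilon+\epsilon'}\le\langle B\rangle_\epsilon+\langle B'\rangle_{\epsilon'}$, and $\langle aB\rangle_{a\epsilon}=a\langle B\rangle_\epsilon$ for $a>0$.

**Lemma 2.** Let $B(0)=0$, and let $\Phi$ be either $e^{|B|}$ or $\cosh B$. Suppose that

$$E[\Phi(t+1)\mid\text{past}]\le\Phi(t)-\mu(\Phi(t)-3)^++b,$$

where $0<\mu\le1$ and $0\le b\le C\mu$. Then $E\Phi(t)\le C$ and $\langle B\rangle_\epsilon\le C\log(2+b/\epsilon)$.

*Proof.* Induction gives $E\Phi(t)\le3+b/\mu$. Going backward from $t$, cut time into windows of $\lceil1/\epsilon\rceil$ points, numbered $l=0,1,\dots$.

In a window ending at $s_1$, the process $\Phi(s)+b(s_1-s)$ is a nonnegative supermartingale. So $|B|$ exceeds $z$ in that window with probability at most $C(1+b/\epsilon)e^{-z}$. In window $l$ we have $\epsilon(t-s)\ge l$. Summing over $l$ gives a tail bound of the same form for the whole maximum. Integrating this bound proves the lemma. ∎

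**3) Exceptional frames are rare.** In this step and the next, $C_0$ denotes a constant that depends on $\eta$ but not on $p$ or $T$.

By Chebyshev's inequality, a user fails to be typical with probability at most $\min\{V_N,1\}/(T\gamma^2)$. A union bound over sets of $\lceil N/z_1\rceil$ users gives, for large $T$,

$$P(\text{bad})\le\min\{V_N,1\}\big(2(T\gamma^2)^{-1/z_1}\big)^N\le p\min\{V_N,1\}e^{-N}. \tag{9}$$

Also $\operatorname{Var}(Z/m)\le\min\{p,V_N\}$. So (5) gives

$$E\big[e^{|Z|/m};\,|Z|>\gamma m\big]\le C_0E[\cosh(Z/m)-1]\le C_0\min\{p,V_N\}. \tag{10}$$

In particular, $P(\text{exceptional})\le C_0p$.

Next we bound $\alpha_j$. If $\sigma_j=0$, then $\alpha_j=0$ almost surely, by Lemma 1(a) and the inequality $\hat x_i\ge\operatorname{ess\,inf}X_i$. In this case $d_i\equiv0$ on $G_j$.

Otherwise put $\theta=1/\sigma_j$ and $e_i=\log Ee^{\theta(1-x_i)}\ge\theta\eta$. By Definition 1, the $e_i$ sum to $\theta r$ over $G_1\cup\dots\cup G_j$. For $0\le\alpha<1$, Jensen's inequality gives $\log Ee^{\theta(1-\alpha)(1-x_i)}\le(1-\alpha)e_i$. If $\alpha_j$ is computed from the untruncated $x_i$, Chernoff's bound therefore gives

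$$P(\alpha_j>\alpha)\le\exp(-\eta\alpha|G_j|/\sigma_j).$$

Truncation at $1-\eta$ at most doubles each moment generating function, because $e^{\theta'\eta}\le Ee^{\theta'(1-x_i)}$ for $\theta'\ge0$. It thus multiplies this bound by at most $2^N$. For bad frames, take the geometric mean of the resulting bound and (9). We obtain, for $i\in G_j$ and $z\ge0$,

$$P(\text{exceptional},\ \alpha_j>zh_i)\le2e^{-\eta z/2}. \tag{11}$$

When $h_i=1$, this follows directly from $\alpha_j\le1$.

**4) The head.** Put $\omega=4m/(\eta\gamma N)$. The processes $u_i/\omega$ and, for $h_i>0$, $\eta d_i/(8h_i)$ both follow a recursion $B'=(B+\xi)^+$ with i.i.d. increments $\xi\ge-1$.

In normal frames their increments are $-\eta\gamma^2(1-x_i)/4$ and $-\eta\gamma x_i/32$. For small $p$, both therefore satisfy $E(1-e^{-\xi^-})\ge2\mu$, where $\mu>0$ does not depend on $p$ or $T$.

Consider $u_i$ in a good exceptional frame. It increases only if all $\alpha_j$ are zero, and then the total rate is reduced by at most $m+|Z|$. If $m\le\eta N/2$, the offers sum to at least $\eta N/2$, so

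$$(x_i-y_i)^+\le\frac{2(m+|Z|)}{\eta N}\le\frac{\omega|Z|}m.$$

If $m>\eta N/2$, the same bound is trivial. In a bad frame, the increase is at most $1\le\omega N$. By (9) and (10),

$$E(e^{\xi^+}-1)\le C_0\min\{p,V_N\}.$$

The variable $d_i$ increases by at most $2\alpha_j$. By (11), its scaled increment satisfies

$$E(e^{\xi^+}-1)\le\int_0^\infty\frac\eta4e^{\eta z/4}\min\{C_0p,2e^{-\eta z/2}\}\,dz\le C_0\sqrt p.$$

Fix $p$ so small that $Ee^\xi\le1-\mu$ in both cases and $P(\text{exceptional})\le\gamma/4$. Considering $B<1$ and $B\ge1$ separately shows that Lemma 2 applies with $b=3E(e^{\xi^+}-1)$. Hence

$$Eu_i(t)\le C,\qquad\langle d_i\rangle_\epsilon\le Ch_i\log(2+h_i/\epsilon). \tag{12}$$

Since $P_m=\sum_{i\le N-m}(u_i-d_i)$, we may assign slope $\epsilon/(2N)$ to each $u_i$ and slope $\epsilon h_i/(8m)$ to each $d_i$. Lemma 2 and (3) then give

$$\langle P_m\rangle_\epsilon\le Cm\log\Big(2+\frac{m\min\{1,V_N\}}\epsilon\Big)+C\min\{m,\tau_{N-m}\}\log\Big(2+\frac m\epsilon\Big). \tag{13}$$

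**5) The tail.** For a block $\mathcal T_D$, put $w_D=V_{N-D}/(TD)$. The choice of $m$ gives $w_D>pD$.

The increment of $P_D$ is $\xi=S-e$, where $S=\sum_{i\le N-D}(x_i-\rho_i)$ has variance $w_DD$. In normal frames $e=\gamma D\operatorname{sgn}P_D$. In exceptional frames $|e|\le D$, by (8). So when $P_D\ne0$, the conditional mean of $\xi\operatorname{sgn}P_D$ is at most $-\gamma D/2$.

Put $\theta=p\gamma/(64w_D)$ and $\mu=\gamma\theta D/4$. By convexity of $\cosh$ and (5), conditionally on the past,

$$E[\cosh\theta\xi-1]\le\tfrac12E[\cosh2\theta S-1]+\tfrac12(\cosh2\theta D-1)\le\frac{8\theta^2w_DD}p=\frac\mu2.$$

Let $\Phi=\cosh\theta P_D$. Use the addition formula together with $|\sinh x-x|\le\cosh x-1\le|\sinh x|$. This gives

$$E[\Phi'\mid\text{past}]\le(1+\mu)\Phi-2\mu(\Phi-1)\le\Phi-\mu(\Phi-3)^++\mu.$$

The same calculation applies to $I_i$, with $D$ and $w_D$ replaced by 1. By Lemma 2,

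$$\langle P_D\rangle_\epsilon\le Cw_D\log(2+D/\epsilon),\qquad\langle I_i\rangle_\epsilon\le C\log(2+1/\epsilon). \tag{14}$$

The difference $B_i-I_i$ is the same for all users of a block. So for $i\in\mathcal T_D$,

$$B_i=I_i+\frac1D\Big(P_D-P_{2D}-\sum_{l\in\mathcal T_D}I_l\Big).$$

We bound $P_{2D}$ by (14) and $w_{2D}\le w_D/2$ if $2D<m$, and by (13) if $2D=m$. Since $w_D>pD$, this yields

$$\langle B_i\rangle_\epsilon\le C\frac{w_D}D\log(2+1/\epsilon). \tag{15}$$

Finally, let $k\in\mathcal T_D$. Then $N-k<2D$. Since $pT\ge64$, we also have $V_k\ge V_{N-D}/2\ge8D$. Lemma 1(c) gives

$$w_D\le C\tau_k. \tag{16}$$

**6) The backlogs.** The indicators in the definition of $f_i$ are i.i.d. over frames, with mean at least $1/2$. Unrolling the recursion for $F_i$ and applying Kingman's bound to these indicators gives

$$\frac{EF_i(t)}T\le C+E\max_{s\le t}\Big(B_i(t)-B_i(s)-\frac{\epsilon_i}4(t-s)\Big). \tag{17}$$

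For a head user, $B_i(t)-B_i(s)\le u_i(t)+d_i(s)$. So (12) gives

$$EF_i(t)\le C+Ch_i(L+\log m).$$

On $G_1$ we have $h_i\le C\min\{1/L,m/N\}$, so the right side is at most $C$ by (2). For a head user $k\notin G_1$, (3) bounds the sum over $i\le k$ by $C(k+L\tau_k+m\log m)$. This is at most $Cg_k$, because $k\ge\eta N/2$.

By (15) and (17), block $\mathcal T_D$ contributes at most $Cw_D(L+\log D)$. Let $k\in\mathcal T_D$, and sum over the blocks with $D'\ge D$. The $w_{D'}$ decrease geometrically and satisfy $w_{D'}\le N/D'$. The sum is therefore at most $C(Lw_D+N)$, which is at most $Cg_k$ by (16).

For user $N$, (8) shows that $B_N(t)-B_N(s)$ is at most $P_1(s)-P_1(t)$ plus the sum of $\sum_ix_i-\rho$ over the frames in $(s,t]$. Kingman's bound gives

$$EF_N(t)\le C\big(1+V_N/\bar\delta+\langle P_1\rangle_{\epsilon_N/8}\big).$$

Use (13) if $m=1$, and use (14) and (16) if $m\ge2$. In both cases the right side is at most $C(1+V_N/\bar\delta+L\tau_{N-1})$. This is at most $Cg_N$ by Lemma 1(d), which also covers the contribution of the first $N-1$ users. ∎

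## Appendix D: Proof of Proposition 3

**Lemma 3.** Balanced rounding of $n$ items keeps every cumulative error in $[-n,n]$.

*Proof.* Define an error as the planned total minus the rounded total. The errors sum to zero. Let $\Sigma_k$ be the sum of the $k$ largest. It suffices to show that $\Sigma_k\le k(n-k)$ for all $k$.

At a first violation, choose $k$ to maximize $\Sigma_k-k(n-k)$. Then $0<k<n$. Comparing with $k-1$ and $k+1$ shows that the $k$th largest error exceeds the next by at least 2.

The total error of the top $k$ items has just increased. So one of them was rounded down, and some other item was rounded up. Exchanging these two decisions reduces the sum of squares, a contradiction. ∎

If $N<2/\eta$, Lemma 3 gives $\Lambda_i\le C$. Assume from now on that $N\ge2/\eta$, and take $T$ so large that $K\ge z_1$.

**1) Quotas.** Fix a group $G$. Let $E^b$ be its planned total minus its quotas, accumulated over bad frames. Then $|E^b|\le N$ by Lemma 3, and $E^b$ changes by at most one per frame. A frame in which $G$ is saturated changes neither $E^b$ nor the counters.

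For $G=G_1$, the corresponding error over good frames is one fractional part minus at most $N-1$ others. It therefore stays in an interval of length $N$.

In a good frame, $G_1$ has at least $\eta N/2-N/z_1\ge\eta N/4$ typical members, each with $f_i\ge K$. Its quota is thus at least $\eta NK/4-N\ge0$. In every frame at most $MT$ slots are assigned, so the rounding is feasible.

**2) One greedy step.** Let $\lambda$ be the largest final counter among members that received fewer than $T$ slots. Put $\lambda=0$ if there are none. Primes denote final values. The rule has two immediate properties.

- If $\ell_i'>\lambda$, then $\ell_i'=\ell_i-(T-f_i)$.
- If $\lambda\ge1$, then the quota was exhausted, and every slot went to a member whose counter was at least $\lambda$ at that moment.

For $z\ge0$, put

$$\Phi(z)=\sum_{i\in G}(\ell_i-z)^+,\qquad\Psi(z)=\Phi(z)-E^b-N.$$

Then $\Phi-2N\le\Psi\le\Phi$. We claim that in a bad frame

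$$\Psi'(z)\le\Psi(z)\ \text{ if }\lambda\ge z+1,\qquad\Psi'(z)\le\Psi(z+1)^+\ \text{ if }\lambda\le z. \tag{18}$$

In the first case, adding the $f_i$ raises $\Phi(z)$ by at most their sum, and each slot of the quota lowers it by one. In the second case, each counter that ends above $z$ has decreased by at least $K\ge2$. So either $\Phi'(z)=0$ or $\Phi'(z)\le\Phi(z+1)-1$. This proves (18).

**3) The total of the counters.** We show by induction that $\Phi(0)\le10N$ at all times. Suppose that this holds through frame $t$.

Consider a good frame up to time $t$, which concerns only $G_1$. Every typical member ends with a counter of at least $\min\{\lambda-1,K\}$. Hence $(\eta N/4)\min\{\lambda-1,K\}\le10N$, which gives

$$\lambda\le z_0. \tag{19}$$

So good frames do not increase $\Psi(z)$ for $z\ge z_0$.

For $l\ge0$, let $\psi_l$ be the largest value of $\Psi(z_0+2l)^+$ through frame $t$. Let $l\ge1$ and $z=z_0+2l$, and suppose $\psi_l>0$. By (18) and (19), the first frame that attains $\psi_l$ is bad and has $z<\lambda<z+1$. Convexity in $z$ and (18) give

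$$\psi_l=\Psi'(z)\le\tfrac13\Psi'(z-2)+\tfrac23\Psi'(z+1)\le\tfrac13\psi_{l-1}+\tfrac23\psi_{l+1}.$$

The resulting inequality also holds when $\psi_l=0$. Hence

$$\psi_l-\psi_{l+1}\le\tfrac12(\psi_{l-1}-\psi_l).$$

Since $\psi_l=0$ for large $l$, summing gives $\psi_l\le\psi_{l-1}/2$. As $\psi_0\le10N$, we get $\Phi(z_1)\le\psi_2+2N\le4.5N$ through frame $t$.

Now take the last greedy step with $\lambda<1$ up to frame $t+1$. In that step, all but at most $N/z_1$ members have $T-f_i\ge z_1$. Therefore

$$\Phi'(0)\le N+(N/z_1)z_1+\Phi(z_1)\le6.5N.$$

If there is no such step, start instead from the initial value zero. Every later quota is exhausted, so $\Phi(0)$ changes exactly as the cumulative quota error does. That error has range at most $3N$. Thus $\Phi(0)\le9.5N$ at frame $t+1$, which completes the induction.

**4) The lags.** On $G_1$ we have $\Lambda_i=\ell_i$. In a good frame in which $i$ is typical, (19) gives $\ell_i'\le\max\{z_0,\ell_i-K\}$. In any other frame, $\ell_i'\le\ell_i+T$. The latter frames occur independently, with probability at most $\eta^2/16$ for large $T$.

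So $(\ell_i-z_0)^+$ is dominated by a reflected random walk with steps bounded by $T$ and mean at most $-K/2$. Kingman's bound gives $E\Lambda_i\le C$.

For the other head users, $\Lambda_i\le1+\ell_i$. For tail users, $\Lambda_i\le1$. If $k\in G_j$ with $j\ge2$, the counters of $G_2,\dots,G_j$ sum to at most $10N(j-1)\le10L\tau_k$. This proves the bound for head users $k$. Lemma 1(a) and (d) extend it to tail users. ∎

## Appendix E: Proof of Theorem 2

**Lower bound.** Take $(Q,s)$ as in Appendix B, and put $\nu_i=Es_i$. Then $\rho_i\le\nu_i\le1$ and $\sum_i\nu_i\le M$.

Let $b=4EQ_i/\eta$. Since $EQ_i\ge\rho_i$, we have $X_i\le b/4$. Markov's inequality gives $P(Q_i\le b/2)\ge1/2$. The increment of $\min\{Q_i,b\}$ has mean zero and is at least

$$X_i\mathbf 1\{Q_i\le b/2\}-bs_i.$$

Hence $b\nu_i\ge\rho_i/2$, that is, $EQ_i\ge\eta\rho_i/(8\nu_i)$. Therefore $J^*\ge\eta\Gamma'/8$.

**Upper bound.** Let $\nu$ attain $\Gamma'$, and put $b_i=\min\{1,2\rho_i/(\eta\nu_i)\}$. We simulate a system in which one service of user $i$ removes only $b_i$. Under the same schedule, the true queues are no larger than the simulated ones.

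In units of $b_i$, user $i$ has weight $c_ib_i$, arrivals at most one, and load

$$\rho_i'=\max\{\rho_i,\eta\nu_i/2\}\le\min\{1-\eta,(\rho_i+\nu_i)/2\}.$$

The spare capacity is thus at least $\delta/2$.

Pack the users with $\rho_i'<\eta/4$ into clusters with loads in $[\eta/4,\eta/2]$. If necessary, complete the last cluster with a constant dummy stream of load at most $\eta/4$. Every other user forms its own cluster. By the peak-to-mean assumption, each cluster receives at most one unit per slot.

Treat each cluster as one queue whose weight is the largest $c_ib_i$ among its members. This system satisfies Assumption 1 with $\eta/4$, and its spare capacity is at least $\eta/4$. Schedule it by $\pi$, or give each cluster a private channel if there are at most $M$ clusters. By (4), its cost is at most $C\sum_ic_ib_i$.

When a cluster is scheduled, serve its heaviest member that holds at least one unit, if there is one. Whenever its $k$ heaviest members hold at least $k$ units in total, such a service removes one unit from them. By induction, their total backlog is at most $k$ plus the backlog of the cluster queue.

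Summing against the differences of the weights, the members cost at most $\sum_ic_ib_i$ more than the cluster queues. Hence $J(\pi')\le C\sum_ic_ib_i\le C\Gamma'$. ∎

## Appendix F: Proof of Proposition 4

Suppose that the cost is finite, and take $(Q,s)$ and $U$ as in Appendix B. Let $Y$ be the number of users $i<N$ that hold at least two packets. Their index is 32, while the index of user $N$ is at most 16. So user $N$ is served only if $Y<M$. Its load is $1/4$, and therefore

$$P(Y<M)\ge1/4. \tag{20}$$

At most $Y+1$ channels carry two packets, so $U\ge(M-Y-1)/2$. Since $EU=\delta$, every positive integer $x$ satisfies

$$P(Y\le M-1-x)\le2\delta/x.$$

Because $Q$ has the law of $Q'$, the parities of the queue lengths are independent and uniform. Service changes a parity only when it transmits a single packet. This happens to at most $2U$ queues. By the law of large numbers and Markov's inequality, at least $3N/8$ of the first $N-1$ queues are odd after service, with probability $1-o(1)$.

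Among these $N-1$ queues after service, let $Y_0$ count those with at least two packets, and let $Y_1$ count those with exactly one. Conditionally, the next value of $Y$ is $Y_0+\operatorname{Bin}(Y_1,1/2)$.

For large $N$ we have $M\le N/3$. So on the event above, $Y_0<M$ implies $Y_1\ge N/24$. Each value of the binomial then has probability $O(N^{-1/2})$. By stationarity,

$$P(M-1-x<Y<M)\le O(x/\sqrt N)+o(1).$$

Taking $x=\lceil\sqrt{\epsilon N}\rceil$ gives $P(Y<M)\le O(\sqrt\epsilon)+o(1)$. For small $\epsilon$ and large $N$, this contradicts (20). ∎
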